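\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{Th}{Theorem}[section]
\newtheorem{D}[Th]{Definition}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Le}[Th]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title[Development completeness of the rolling on $\R^{n,\nu}$]{Development completeness of the rolling system of a pseudo-Riemannian manifold on $\R^{n,\nu}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A pseudo-Riemannian manifold is development complete if it can be rolled, without slipping or twisting, along every curve of the flat space $\R^{n,\nu}$. In Riemannian and Lorentzian signature this property has no local obstruction. We show that for $2\leq\nu\leq n$ it is a strong local restriction: for an open and dense set of metrics, it fails inside every nonempty open set. The obstruction is the holonomy of a control system on the maximal totally null subspaces. When this system is controllable, we give necessary and sufficient conditions for the development completeness of all metrics in a conformal class on a closed manifold. When it is controllable over every connected open set and $\nu=2$, we characterize the metrics that are locally development complete. As a consequence, an Einstein metric of signature $(2,2)$ without totally null surfaces is locally development complete if and only if it is locally conformally K\"ahler for both orientations.
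\end{abstract}

\maketitle

\section{Introduction}

When a manifold $M$ rolls on a flat space without slipping or twisting, the control is the curve traced in the flat space. Before asking which configurations can be reached, one needs to know that the motion exists for as long as the control does. For a Riemannian manifold this is equivalent to geodesic completeness \cite[Chapter IV, Theorem 4.1]{KN}, the hypothesis under which Chitour and Kokkonen \cite{CK} relate controllability to holonomy. For indefinite metrics, Bobadilla Osses and Godoy Molina \cite{BG} call the property \emph{development completeness}. They assume it in their controllability results, one of which concerns arbitrary index, and they draw attention to its unclear relation with geodesic completeness \cite[Remark 2.3]{BG}.

In relativity the same property is known as b-completeness \cite{HE,S1}. It is stronger than geodesic completeness by an example of Geroch \cite{Ge}. Nevertheless, Schmidt \cite{S2} proved that every space-time is locally b-complete, so that the Lorentzian obstructions are all global. This is the closest earlier result to ours. We are not aware of a corresponding study in higher index.

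The aim of this article is to determine what development completeness requires when the index satisfies $2\leq\nu\leq n$. A small loop can then be tangent to a parallel field of totally null planes, and the plane can come back dilated. Infinitely many turns around such a loop develop into a curve of finite length. The same geometric series is behind the incomplete closed null geodesics of Lorentzian geometry \cite{HE}, but here it appears at all scales. We prove that it does so everywhere for an open and dense set of metrics, and that for $\nu\geq3$ no conformal change of these metrics repairs the incompleteness (Theorem \ref{th:generic}). In particular, the hypothesis of \cite[Proposition 4.2]{BG} holds only on a nowhere dense set of metrics in these signatures.

We then look for the metrics that escape this obstruction. The loops above are trajectories of a control system, which we call the isotropic rolling system. In signature $(2,2)$ it is the twistor distribution of An and Nurowski \cite{AN}, and its holonomy is a horizontal holonomy in the sense of \cite{CGJK,HMCK}. If this system is controllable on a closed manifold, all metrics of the conformal class are development complete exactly when it preserves a volume on the maximal totally null subspaces. The same criterion applies to a single metric if the identity component of the holonomy is irreducible (Theorem \ref{th:volume}). In index two, assuming only controllability over connected open sets, we characterize local development completeness: besides the volume, there is precisely one more possibility (Theorem \ref{th:two}). In dimension four this assumption says that there are no totally null surfaces, and the volume becomes a Killing spinor. Under that assumption, the locally development complete Einstein metrics are those which are locally conformally K\"ahler for both orientations (Theorem \ref{th:four}). Our sufficient conditions need no controllability, but we do not characterize completeness without it.

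The article is organized in the following way. Section \ref{sec:construction} introduces the isotropic rolling system. Section \ref{sec:action} contains the estimates for parallel frames and the constructions of incomplete curves, and is the technical core. The main theorems are proved in Section \ref{sec:main}. Section \ref{sec:ex} gives examples, among them an explicit geodesically complete torus which is not development complete.

\section{Construction of the isotropic rolling system}\label{sec:construction}

\subsection{Notation}

Let $(M,g)$ be a connected smooth manifold of dimension $n+\nu$ with an indefinite metric of index $\nu$. Changing the sign of $g$, we assume $1\leq\nu\leq n$. A \emph{frame} is a linear isometry $u\colon\R^{n,\nu}\to T_xM$. If $u(t)$ is a parallel frame along an absolutely continuous (a.c.) curve $\gamma$, the \emph{development} $c$ of $\gamma$ is defined by $\dot\gamma=u\dot c$ and $c(0)=0$.

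We fix a $g$-orthogonal involution $J$ of $TM$ such that $\langle\cdot,\cdot\rangle=g(J\cdot,\cdot)$ is positive definite, and we do the same on $\R^{n,\nu}$. Norms, lengths, distances and singular values refer to these auxiliary metrics. The letter $C$ denotes positive constants, which may change from line to line.

A \emph{null $\nu$-vector} is the exterior product of a basis of a totally null $\nu$-dimensional subspace. Let $\lambda_1\geq\lambda_2\geq\cdots$ be the singular values of a frame $u$. The Cartan decomposition of $O(n,\nu)$ shows that $\lambda_\nu\geq1\geq\lambda_{\nu+1}$, and that $|u\eta|=\lambda_1\cdots\lambda_\nu$ for some unit null $\nu$-vector $\eta$. For any unit null $\nu$-vector $\eta$, spanning $N_0$, it follows that
\begin{equation}\label{eq:wedge}
|u\eta|\,\dist(\dot\gamma,uN_0)=|u\dot c\wedge u\eta|\leq\lambda_1\cdots\lambda_\nu\,|\dot c|.
\end{equation}

\begin{D}
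The manifold $M$ is \emph{development complete} if every a.c. curve $[0,1]\to\R^{n,\nu}$ starting at $0$ is a development, for any initial frame.

A \emph{runaway curve} in an open set $U$ is a locally a.c. curve $\gamma\colon[0,1)\to U$ which stays in a compact subset of $U$, whose development has finite length, and whose parallel frames are unbounded. We call $U$ \emph{tame} if it contains no runaway curve. We call $M$ \emph{locally development complete} if it is covered by tame open sets.
\end{D}

The development of a runaway curve extends to $[0,1]$, while its parallel frame does not. Hence a development complete manifold is tame. Conversely, a closed tame manifold is development complete, because the solutions of the rolling equation stay in compact subsets of the frame bundle.

\subsection{State space and distribution}

Let $Z\to M$ be the bundle of pairs $z=(x,N)$, where $N\subset T_xM$ is totally null of dimension $\nu$. Its fiber is the compact Stiefel manifold of isometric embeddings $\R^\nu\to\R^n$. We also write $N$ for the tautological bundle on $Z$. For a section of $N$ and $v\in T_xM$, the symbol $\nabla_v$ means the covariant derivative along the horizontal lift of $v$ to $Z$. It takes values in $N$.

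\begin{D}
The \emph{isotropic distribution} $\mathcal D$ at $(x,N)\in Z$ is the horizontal lift of $N$. Thus a piecewise smooth curve $(\gamma,N)$ is \emph{admissible} if $N$ is parallel along $\gamma$ and $\dot\gamma\in N$.

An open set $Y\subset Z$ is \emph{controllable} if any two of its points are joined by an admissible curve in $Y$. Its \emph{isotropic holonomy group} $H\subset GL(N)$ at $z$ consists of the parallel transports along admissible loops in $Y$ based at $z$. We call $M$ \emph{isotropically controllable} if the components of $Z|_U$ are controllable for every connected open $U\subset M$.
\end{D}

On the bundle $P\to Z$ of bases $(v_1,\dots,v_\nu)$ of $N$, let $B_i$ be the horizontal lift of $v_i$. Its integral curves project to geodesics. The following facts are standard; compare \cite{CGJK,HMCK}.

\begin{Le}\label{lem:orbit}
Let $Y$ be controllable and $z\in Y$.
\begin{enumerate}
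\item[(i)] $H$ is a Lie subgroup, and $H/H^0$ is a quotient of $\pi_1(Y)$. Each element of $H$ is realized by a broken geodesic.
\item[(ii)] For $z'$ near $z$ there is an admissible broken geodesic $\pi_{z'}$ in $Y$ from $z'$ to $z$. It has a fixed number of segments, whose initial vectors and durations depend smoothly on $z'$. The transport of $N$ along $\pi_z$ is the identity.
\item[(iii)] Admissible transport extends any $H$-invariant line in $N$, or smooth $H$-invariant function of bases, to a smooth object over $Y$. The same holds for functions of bases adapted to an invariant line.
\end{enumerate}
\end{Le}

\begin{proof}
By the orbit theorem \cite{Su}, the orbit $O\subset P|_Y$ of a basis $e$ at $z$ under the fields $B_i$ is a connected immersed submanifold. It contains the lifts through $e$ of all admissible curves. Moreover, some composition of flows of the $B_i$ applied to $e$, viewed as a function of the durations, is a submersion into $O$ at a point where its value is $e$.

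The flows of the lifts of sections of $\mathcal D$ show that $O\to Y$ has constant rank. It is onto, so it is a submersion. Since the span of the $B_i$ is $GL(\nu)$-invariant, $O\to Y$ is a principal $H$-bundle. Its homotopy sequence gives (i). A local section of the composite of the two submersions gives (ii), and (ii) gives the smoothness in (iii).
\end{proof}

\begin{D}
An \emph{invariant volume} on an open set $Y\subset Z$ is a function $F(\eta)=S(z)|\eta|$ on $\Lambda^\nu N$, with $S>0$ smooth on $Y$, which is constant on parallel $\nu$-vectors along admissible curves.

For $\nu=2$, a \emph{weighted flag} on $Y$ consists of a smooth line subbundle $L\subset N$, a number $s\in[0,1]$ and a smooth function $S>0$ on $Y$, such that:
\begin{enumerate}
\item[(1)] $\nabla_v\ell\in L$ for every local section $\ell$ of $L$ and every $v$ with $g(v,L)=0$;
\item[(2)] along admissible curves, the function
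\[
\sigma(w_1,w_2)=S\,|w_1|^s\left(\frac{|w_1\wedge w_2|}{|w_1|}\right)^{1-s}
\]
is constant on parallel bases of $N$ with $w_1\in L$.
\end{enumerate}
\end{D}

If $\hat g=e^{2f}g$ and $v,w$ take values in $N$, then
\begin{equation}\label{eq:conf}
\hat\nabla_vw=\nabla_vw+df(v)w+df(w)v.
\end{equation}
Therefore $g$ and $\hat g$ have the same admissible curves. If $F$ is an invariant volume for $g$, then $e^{(\nu+1)f}F$ is one for $\hat g$.

\section{Action of the isotropic holonomy on parallel frames}\label{sec:action}

\subsection{Conserved quantities}

An invariant volume is conserved only along admissible curves, but it bounds the parallel frames along all curves.

\begin{Pro}\label{pro:volume}
If $Z|_U$ carries an invariant volume, then $U$ is tame.
\end{Pro}

\begin{proof}
Let $\gamma$ stay in a compact subset of $U$, and let $\eta$ be a unit null $\nu$-vector of $\R^{n,\nu}$, spanning $N_0$. We have $\frac{d}{dt}\log F(u\eta)=\alpha_z(\dot\gamma)$, where the covector $\alpha_z$ depends smoothly on $z=(\gamma,uN_0)$. Invariance means that $\alpha_z$ vanishes on $uN_0$. By \eqref{eq:wedge},
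\[
\Big|\frac{d}{dt}F(u\eta)\Big|\leq C|u\eta|\dist(\dot\gamma,uN_0)\leq C\lambda_1\cdots\lambda_\nu|\dot c|.
\]
Choose finitely many unit null $\nu$-vectors $\eta_j$ whose span contains all the others. Then $\Phi=\sum_jF(u\eta_j)$ is comparable to $\lambda_1\cdots\lambda_\nu\geq\lambda_1$, and $|\dot\Phi|\leq C\Phi|\dot c|$. So $u$ is bounded when $c$ has finite length.
\end{proof}

For weighted flags we need to know how a frame can run away. The fastest motion is along a geodesic, and its effect can be removed locally by a change of gauge.

\begin{Le}\label{lem:gauge}
Every point has a neighborhood in which each runaway curve satisfies $\lambda_2\to\infty$. If $\nu=2$, such a curve also admits a totally null plane $N_0\subset\R^{n,2}$ for which, when $t$ is close to $1$,
\begin{equation}\label{eq:top}
\dist(\dot\gamma,uN_0)\leq C|\dot c|,\qquad\rho\geq\lambda_2/C.
\end{equation}
Here $\rho$ is the least singular value of $u|_{N_0}$.
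\end{Le}

\begin{proof}
Near $x_0$, use a frame field orthonormal for both metrics. Frames become matrices and parallel transport reads $\dot u=-\Gamma u$, where $\Gamma=\Gamma(x,v)$ is linear in $v=u\dot c$. The matrix $\Pi=uu^T/\tr(uu^T)$ satisfies
\[
\dot\Pi=-\Gamma\Pi-\Pi\Gamma^T+2\tr(\Gamma\Pi)\Pi.
\]
The orthogonal projector onto a parallel line satisfies the same equation.

Take coordinates centered at $x_0$. Let $x$ be near $x_0$ and $\xi$ a unit vector. By the implicit function theorem, the geodesic through $(x,\xi)$ has a unique nearby point where $\sum x^i\dot x^i=0$. Let $G(x,\xi\xi^T)$ be the matrix of parallel transport to that point. It is smooth, and $G(x_0,\cdot)=\id$. Extend $G$ smoothly to all symmetric matrices, keeping this identity. Shrink the neighborhood so that $\|G-\id\|\leq1/2$ on the positive semidefinite matrices of trace one.

The matrix $a=G(\gamma,\Pi)u$ satisfies $\dot a=\Theta(\gamma,\Pi,v)a$, with $\Theta$ smooth and linear in $v$. Along a geodesic with direction $\xi(t)$, the matrix $G(\gamma,\xi\xi^T)u$ is constant. Hence $\Theta(x,\xi\xi^T,\xi)=0$. For a general curve, let $\xi$ be a top unit eigenvector of $\Pi$. Then
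\[
|\Pi-\xi\xi^T|\leq C\lambda_2^2/\lambda_1^2,\qquad|v|\leq\lambda_1|\dot c|,\qquad\dist(v,\R\xi)\leq\lambda_2|\dot c|,
\]
and consequently
\begin{equation}\label{eq:theta}
\|\Theta\|\leq C\lambda_2|\dot c|.
\end{equation}
The singular values $\tilde\lambda_i$ of $a$ are comparable to the $\lambda_i$, and $|\frac d{dt}\log\tilde\lambda_i|\leq\|\Theta\|$. Along a runaway curve, $1/\tilde\lambda_2$ therefore has finite variation, and so it has a limit. A positive limit would make $\|\Theta\|$ integrable and $u$ bounded. Thus $\lambda_2\to\infty$.

Now let $\nu=2$. Let $b$ be $\Lambda^2a$ divided by its Hilbert--Schmidt norm, and put $Q=b^Tb$. Then
\[
\dot Q=b^T\Sigma b-\tr(b^T\Sigma b)Q,\qquad\|\Sigma\|\leq C\|\Theta\|.
\]
The right side vanishes when $b$ has rank one. Our $b$ is within $C\lambda_3/\lambda_2\leq C/\lambda_2$ of a unit matrix of rank one. By \eqref{eq:theta}, $|\dot Q|\leq C|\dot c|$. So $Q$ converges to a positive semidefinite matrix of trace one.

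Null bivectors span $\Lambda^2\R^{n,2}$, so some unit null bivector $\eta$ lies outside the kernel of the limit. Eventually $|u\eta|\geq\lambda_1\lambda_2/C$. For the plane $N_0$ of $\eta$, the estimates \eqref{eq:top} follow from \eqref{eq:wedge} and from $\rho\geq|u\eta|/\lambda_1$.
\end{proof}

For $\nu=1$ one has $\lambda_2\leq1$, so the lemma recovers, in our terminology, the local completeness theorem of Schmidt \cite{S2}.

\begin{Pro}\label{pro:suff}
Let $\nu=2$. If each component of $Z|_U$ carries an invariant volume or a weighted flag, then $U$ is locally development complete.
\end{Pro}

\begin{proof}
Suppose there is a runaway curve in a neighborhood contained in $U$ and given by Lemma \ref{lem:gauge}. The curve $z=(\gamma,uN_0)$ stays in a compact subset of one component of $Z|_U$, and $\rho\to\infty$. If this component has an invariant volume, \eqref{eq:top} gives $|\frac d{dt}\log F(u\eta)|\leq C|\dot c|$. This contradicts $|u\eta|\geq\rho^2$.

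Suppose it has a weighted flag. Choose a locally a.c. orthonormal basis $f_1(t),f_2(t)$ of $N_0$ with $uf_1\in L$, and put $w_i=uf_i$. Writing $\dot f_1=\omega f_2$, we have $\nabla_tw_1=\omega w_2$, while $w_1\wedge w_2$ is parallel. By condition (1), there is a smooth section $m$ of $N/L$ with $\nabla_v\ell\equiv g(v,\ell)m$ modulo $L$. Since $u$ is an isometry, $|g(\dot\gamma,w_1)|\leq|\dot c|$. Therefore
\[
|\omega|\leq C|\dot c|\,\frac{|w_1|}{|w_1\wedge w_2|}.
\]
Express $w_1$ and $w_1\wedge w_2$ as multiples of local unit sections of $L$ and $\Lambda^2N$. Differentiating, we obtain
\[
\frac d{dt}\log\sigma(w_1,w_2)=\alpha_z(\dot\gamma)+(2s-1)\,\omega\,\frac{\langle w_1,w_2\rangle}{|w_1|^2},
\]
where the covector $\alpha_z$ depends smoothly on $z$. By condition (2) it vanishes on $N$, so the first term is $O(|\dot c|)$. The second is bounded by $C|\dot c||w_2|/|w_1\wedge w_2|\leq C|\dot c|/\rho$. Hence $\sigma$ is bounded, which contradicts $\sigma\geq\rho/C$.
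\end{proof}

\subsection{Expanding loops}

We call a linear map \emph{expanding} if all its complex eigenvalues have modulus greater than one.

\begin{Le}\label{lem:expand}
If the transport $h\in GL(N)$ along an admissible loop over $U$ is expanding, then $U$ is not tame.
\end{Le}

\begin{proof}
Traverse the loop infinitely many times. The first turn develops into a curve $c_0$ in $N$. After $j$ turns, the next one develops with velocity $h^{-j}\dot c_0$. The lengths are summable, and the parallel frames are unbounded.
\end{proof}

In index two we also use loops that leave the distribution for a short time. Let $A=(v_1,v_2)$ be a basis of a totally null plane at $\gamma(0)$. Extend it by parallel transport, and let $N$ be its span and $\rho$ its least singular value. Define
\[
\mathcal C(\gamma,A)=\int\Big((\rho^{-1}+\rho^{-2})|\dot\gamma|+\dist(\dot\gamma,N)+|g(\dot\gamma,v_1)|+|g(\dot\gamma,v_2)|\Big)dt.
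\]

\begin{Le}\label{lem:cost}
Let $\nu=2$. If $\gamma$ stays in a compact set and $\mathcal C(\gamma,A)<\infty$, then its development has finite length.
\end{Le}

\begin{proof}
Over $Z$ there is a splitting $TM=N\oplus E\oplus JN$, orthogonal for the auxiliary metric, with $g$ positive definite on $E$. Along $(\gamma,N)$ choose adapted orthonormal bases whose covariant derivatives are $O(|\dot\gamma|)$, for instance by using fixed metric connections on $N$ and $E$.

A parallel frame extending $A$ is block upper triangular in these bases, and so is $\Gamma$ in the equation $\dot u=-\Gamma u$. Write $u=\beta w$, where $\beta=\operatorname{diag}(A,O,A^{-T})$ with $O$ orthogonal, and $w$ has identity diagonal blocks. Then $\dot w=-\beta^{-1}\Gamma_+\beta w$, where $\Gamma_+$ is the strictly upper part of $\Gamma$. The nonzero blocks of $\beta^{-1}\Gamma_+\beta$ are
\[
A^{-1}\Gamma_{12}O,\qquad O^{-1}\Gamma_{23}A^{-T},\qquad A^{-1}\Gamma_{13}A^{-T}.
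\]
They are integrable, so $w^{-1}$ is bounded. Thus $|\dot c|\leq C|\beta^{-1}\dot\gamma|$. The three components of $\beta^{-1}\dot\gamma$ are bounded by $|\dot\gamma|/\rho$, by $\dist(\dot\gamma,N)$ and by $\sum_i|g(\dot\gamma,v_i)|$.
\end{proof}

\begin{Pro}\label{pro:nec}
Let $\nu=2$, let $U$ be tame, and let $Y\subset Z|_U$ be controllable with cyclic fundamental group. Then $Y$ carries an invariant volume or a weighted flag.
\end{Pro}

\begin{proof}
If $|\det|=1$ on $H$, Lemma \ref{lem:orbit} gives an invariant volume. Otherwise choose $h\in H$ with $\det h>1$. By Lemma \ref{lem:expand}, $H$ has no expanding element. After squaring $h$, its eigenvalues are therefore positive and distinct, with $1$ in the closed interval between them.

\smallskip
\noindent\emph{Step 1. An invariant line.} The group $H$ does not contain $SL(2,\R)$, since it would then contain $\sqrt{\det h}\,\id$. So $H^0$ is solvable, and so is $H$ by Lemma \ref{lem:orbit}(i). By the Lie--Kolchin theorem, $H$ has a finite orbit in $\mathbb{CP}^1$, which must consist of eigenlines of $h$. No $k\in H$ exchanges the two eigenlines, for otherwise $hkhk^{-1}=(\det h)\id$. Hence $H$ preserves at least one of them.

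Let $L$ be any invariant line. The logarithms of the absolute values of the eigenvalues on $L$ and $N/L$ define a homomorphism $(\chi_1,\chi_2)\colon H\to\R^2$. Its image misses the open positive quadrant. A subgroup containing two independent vectors meets every nonempty open cone, so $s\chi_1+(1-s)\chi_2=0$ for some $s\in[0,1]$. By Lemma \ref{lem:orbit}(iii), $L$ extends to a line field, parallel along admissible curves, for which condition (2) holds. It remains to show that some invariant line satisfies condition (1).

\smallskip
\noindent\emph{Step 2. Cheap maps.} Fix $z=(x,N)\in Y$ and a basis of $N$, so that all bases become matrices. Call $k\in GL(N)$ \emph{cheap} if, for all large $t$, there is a loop $\gamma_t$ at $x$, not necessarily admissible, with the following properties. The loops stay in a fixed compact subset of $U$, their transports preserve $N$ and act on it by maps $k_t$, and
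\[
|k_t-k|+\mathcal C(\gamma_t,t\id)=O(t^{-\varepsilon})\quad\text{for some }\varepsilon>0.
\]
A fixed admissible path has $\mathcal C=O(1/t)$. So the elements of $H$ are cheap, and cheapness is preserved when the base point is moved along an admissible path. Also $\mathcal C(\gamma,Ak)\leq C\,\mathcal C(\gamma,A)$, uniformly for $k$ in a compact subset of $GL(2,\R)$. So products of cheap maps are cheap.

No scalar $\mu>1$ is cheap. Otherwise, concatenate the loops $\gamma_{\mu^j}$ for all large $j$. The errors are summable, so the parallel basis at the start of $\gamma_{\mu^j}$ is $\mu^j$ times a matrix in a fixed compact subset of $GL(2,\R)$. The total value of $\mathcal C$ is finite, and Lemma \ref{lem:cost} gives a runaway curve.

\smallskip
\noindent\emph{Step 3. Amplification.} Suppose that an invariant eigenline $L$ violates condition (1) somewhere. We claim that every unipotent map fixing the other eigenline of $h$ is cheap.

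Move the base point to a point where (1) fails for a vector $v$. For this step, replace $h$ by its inverse if necessary, and choose the basis $e_1,e_2$ so that
\[
L=\R e_1,\qquad h=\operatorname{diag}(\mu_1,\mu_2),\qquad\mu_1\geq1\geq\mu_2,\qquad\theta=\mu_2/\mu_1<1.
\]
Transport $N$ along the geodesic with initial velocity $v$ for time $\delta$, and return by the path of Lemma \ref{lem:orbit}(ii). This loop acts on $N$ by $j_\delta=\id+\delta T+O(\delta^2)$. The return path preserves the field $L$, while the geodesic fails to do so to first order. Hence $T_{21}\neq0$.

Fix $\tau\in\R$. For large $t$, choose an integer $m$ such that $t$ is comparable to $\mu_2^{-m}\theta^{-m/2}$, and put $\delta=\tau\theta^m$. Run $m$ times through an admissible loop realizing $h$, once through the loop just constructed, and $m$ times backwards through the first loop. The transport is
\[
k_t=h^{-m}j_\delta h^m=\begin{pmatrix}1&0\\ \tau T_{21}&1\end{pmatrix}+O(\theta^m).
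\]
Between consecutive loops the parallel basis is $th^i$ or $th^ik_t$, with $0\leq i\leq m$. So $\rho\geq t\mu_2^m/C\geq\theta^{-m/2}/C$ throughout. The total length is $O(m)$, and the first term of $\mathcal C$ contributes $O(m\theta^{m/2})$.

The remaining terms vanish except on the short geodesic. There the numbers $g(\dot\gamma,v_i)$ are constant. Since $g(v,e_1)=0$, they equal $0$ and $O(t\mu_2^m)$. This part contributes $O(\theta^m(1+t\mu_2^m))=O(\theta^{m/2})$, and the claim follows.

\smallskip
\noindent\emph{Step 4. Conclusion.} Return to $h$ with $\det h>1$, and suppose that no invariant line satisfies (1). Take an eigenbasis of $h$ in which $H$ is upper triangular. By Step 3, all lower unipotent matrices are cheap. Some upper unipotent matrix $k\neq\id$ is cheap too. This follows from Step 3 if $H$ is diagonal, and otherwise one can take a commutator of $h$ with a nondiagonal element of $H$.

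Since $(kh)_{12}\neq0$, there is a lower unipotent $l$ with $\tr(lkh)=0$. Then $(lkh)^4=(\det h)^2\id$ is cheap, contradicting Step 2.
\end{proof}

\section{Development completeness of the rolling problem}\label{sec:main}

\subsection{Holonomy criteria}

\begin{Th}\label{th:volume}
Let $2\leq\nu\leq n$ and suppose that the components of $Z$ are controllable. The following are equivalent:
\begin{enumerate}
\item[(i)] $M$ is tame for every metric conformal to $g$;
\item[(ii)] $|\det|=1$ on the isotropic holonomy group of each component;
\item[(iii)] $Z$ carries an invariant volume.
\end{enumerate}
If the identity components of these groups act irreducibly, the conditions are also equivalent to the tameness of $(M,g)$ alone. For closed $M$, ``tame'' can be replaced by ``development complete''.
\end{Th}

\begin{proof}
Lemma \ref{lem:orbit} gives (ii)$\Leftrightarrow$(iii). Proposition \ref{pro:volume} and \eqref{eq:conf} give (iii)$\Rightarrow$(i). Suppose that (ii) fails, and let $\gamma_0$ be an admissible broken geodesic loop at $z=(x,N)$ whose transport $h$ has $\det h>1$.

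The transvections $\id-v\otimes\phi$, with $\phi(v)=0$, generate $SL(N)$. So there are transvections $\tau_i=\id-v_i\otimes\phi_i$ such that $\tau_r\cdots\tau_1h$ is expanding. This is an open condition. We may thus assume that the lines $\R v_i$ are distinct, and different from the finitely many directions at $x$ of the segments of $\gamma_0$ and $\pi_z$, including those of zero duration.

After $\gamma_0$, follow for each $i$ the geodesic $\exp(tv_i)$, $0\leq t\leq\delta$, and its return path from Lemma \ref{lem:orbit}(ii). Each added loop has transport $\id+O(\delta)$. For small $\delta$, no other segment is tangent to the $i$th short geodesic. It therefore has an open subarc which the rest of the curve avoids.

Choose $f$ supported near these subarcs and away from the rest of the curve. Require that on the $i$th subarc $f=0$ and $df|_N=b_i(t)\phi_i$, where $\phi_i$ is extended by parallel transport and $\int b_i=1$. This is possible because $\phi_i(v_i)=0$. By \eqref{eq:conf}, passing to $e^{2f}g$ inserts the factor $\tau_i$ in the transport along that subarc. The total transport is $\tau_r\cdots\tau_1h+O(\delta)$, which is expanding for small $\delta$. By Lemma \ref{lem:expand}, (i) fails.

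Finally, suppose in addition that $H^0$ is irreducible. Its Lie algebra is reductive, and the center generates with $\id$ a field isomorphic to $\R$ or $\mathbb C$. A positive power $h^j$ acts trivially on this field and by an inner automorphism on the semisimple part. So $k^{-1}h^j$ commutes with $H^0$ for some $k\in H^0$ of determinant one. By Schur's lemma all its eigenvalues have the same modulus, so it is expanding. Hence $(M,g)$ is not tame.
\end{proof}

In index two a single metric can be treated with no assumption on the holonomy.

\begin{Th}\label{th:two}
Let $M$ be isotropically controllable, of index $2\leq n$. Then $M$ is locally development complete if and only if every point has a neighborhood $U$ such that each component of $Z|_U$ carries an invariant volume or a weighted flag.
\end{Th}

\begin{proof}
Sufficiency is Proposition \ref{pro:suff}. For necessity, take a tame ball $U$. The components of the Stiefel manifold of orthonormal pairs in $\R^n$ have fundamental group $\mathbb Z$, $\mathbb Z/2$ or $0$. So Proposition \ref{pro:nec} applies to the components of $Z|_U$.
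\end{proof}

\subsection{Generic metrics}

The controllability and irreducibility assumed above are typical, whereas the conserved quantities are exceptional. The proof is a dimension count in jet space, a familiar method for generic properties of metrics; see for example \cite{La}.

\begin{Th}\label{th:generic}
Let $2\leq\nu\leq n$. In the Whitney $C^\infty$ topology, there is an open and dense set of metrics of index $\nu$ on $M$ with the following properties.
\begin{enumerate}
\item[(i)] $M$ is isotropically controllable, and the isotropic holonomy over each nonempty connected open set contains $GL^+(\nu,\R)$.
\item[(ii)] No nonempty open set is tame. If $\nu\geq3$, this remains true after any conformal change.
\item[(iii)] Some curve with dense image in $M$ develops into a plane curve of finite length.
\end{enumerate}
\end{Th}

\begin{proof}
On the frame bundle, let $B(\xi)$ be the standard horizontal fields and $A^*$ the fundamental fields. With the curvature expressed in the frame, they satisfy \cite{KN}
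\begin{equation}\label{eq:brackets}
[A^*,B(\xi)]=B(A\xi),\qquad[B(\xi),B(\xi')]=-R(\xi,\xi')^*.
\end{equation}
Fix independent vectors $\xi_1,\xi_2$ in a maximal totally null subspace $N_0$, and put $B_i=B(\xi_i)$. Write $(\operatorname{ad}B_1)^kB_2=B(y_k)+A_k^*$. Then $y_0=\xi_2$, $A_0=0$ and
\[
y_{k+1}=B_1y_k-A_k\xi_1,\qquad A_{k+1}=B_1A_k-R(\xi_1,y_k).
\]
By induction, for $k\geq1$ both $y_k$ and $A_k+(\nabla^{k-1}_{\xi_1,\dots,\xi_1}R)(\xi_1,\xi_2)$ depend only on the frame and on the $k$-jet of $g$.

With these data fixed, $A_k$ is a surjective affine function of the derivatives of $g$ of order $k+1$. To see this, choose coordinates centered at the point with $\partial_i=u\xi_i$ for $i=1,2$. Add to $g$ a symmetric tensor $g'$, homogeneous of degree $k+1$, with $g'(\partial_1,\cdot)=0$ and $g'(\partial_2,\cdot)=\beta$. Here $\beta$ can be any one-form of that degree with $\beta(\partial_1)=0$. The coordinate formula for the curvature shows that $A_k$, as a two-form, changes by $\pm\frac12\partial_1^kd\beta$. Any constant two-form can be written as $dx^1\wedge\alpha+d\beta'$, with $\alpha$ constant, $\beta'$ linear, and neither involving $x^1$ or $dx^1$. It equals $\partial_1^kd\beta$ for
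\[
\beta=\frac{(x^1)^{k+1}}{(k+1)!}\,\alpha+\frac{(x^1)^k}{k!}\,\beta'.
\]

Call a $(K+1)$-jet \emph{bad} if, at some frame, the span of the above brackets for $1\leq k\leq K$ does not contain the vertical space. Equivalently, there are a frame and linear forms $p,\zeta$, with $\zeta\neq0$, such that
\[
p(y_k)+\zeta(A_k)=0,\qquad1\leq k\leq K.
\]
The $k$th equation is a nontrivial affine condition on the derivatives of order $k+1$, and it involves no higher ones. The frame and the forms depend on a number $d$ of parameters independent of $K$. So the bad jets at a point form a semialgebraic set of codimension at least $K-d$, and the same holds for its closure. These sets are invariant under changes of coordinates. Take $K>d+\dim M$. By Thom's transversality theorem, the metrics whose jets avoid the closure form an open and dense set.

Let $g$ be such a metric, and $U$ a connected open set. All fields $A^*$ are tangent to the orbits of $B_1,B_2$ over $U$. By \eqref{eq:brackets} and the irreducibility of $\R^{n,\nu}$, so are all fields $B(\xi)$. Hence the orbits are the components of the frame bundle of $U$. Trajectories of $B_1,B_2$ give admissible curves $(\gamma,uN_0)$, and every element of $GL^+(N_0)$ extends to $SO_0(n,\nu)$. This proves (i), and Lemma \ref{lem:expand} gives the first part of (ii).

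Along these trajectories the plane spanned by $u\xi_1,u\xi_2$ contains $\dot\gamma$. By \eqref{eq:conf}, it is parallel for every conformal metric $\hat g$. So the isotropic holonomy of $\hat g$ over $U$ is transitive on the connected Grassmannian of planes in $N$, and so is its identity component. For $\nu\geq3$ this forces irreducibility. There is no invariant volume for $g$, and thus none for $\hat g$. By Theorem \ref{th:volume}, $(U,\hat g)$ is not tame.

For (iii), fix a frame $u_0$. Take a trajectory of $B_1,B_2$ from $u_0$ which projects to a loop and doubles $u_0\xi_1$ and $u_0\xi_2$. For a dense sequence $x_j$, take trajectories from $u_0$ to frames at $x_j$, traversed forth and back. Repeat the loop indefinitely, inserting the $j$th excursion after $m_j$ turns. Its developed length is then divided by $2^{m_j}$, so the total is finite if $m_j$ grows fast enough.
\end{proof}

\subsection{Dimension four}

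In signature $(2,2)$ we have locally $TM=\mathbb S\otimes\mathbb S'$, where the spinor bundles are real, of rank two, and carry parallel area forms. The totally null planes form two families, $\psi\otimes\mathbb S'$ and $\mathbb S\otimes\chi$. We describe the first, the second being symmetric.

The corresponding half of the Weyl tensor is a quartic form $\Psi$ on $\mathbb S$. For $v_i=\psi\otimes\chi_i$ with $\chi_1\wedge\chi_2=1$, the curvature decomposition \cite{PR} gives two facts. First, $R(v_1,v_2)\psi$ is a fixed nonzero multiple of the Hamiltonian field $X_\Psi$ at $\psi$. Second, $R(v_1,v_2)$ acts on $\mathbb S'$ through the trace-free Ricci tensor.

A \emph{Killing spinor} is a field $\kappa$ of homogeneous polynomials on $\mathbb S$ with $(\nabla_{\psi\otimes\chi}\kappa)(\psi)=0$ for all $\psi,\chi$. We use the Goldberg--Sachs theorem in the following form \cite[Section 5]{GHN}: if $g$ is Einstein and the complex distribution $o\otimes\mathbb S'_{\mathbb C}$ is involutive, then $\Psi$ vanishes to order at least two at $o$. K\"ahler metrics are understood to be indefinite.

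\begin{Th}\label{th:four}
A manifold $M$ of signature $(2,2)$ is isotropically controllable if and only if it contains no totally null surface. Assume that this is the case.
\begin{enumerate}
\item[(i)] Over a ball, a family of totally null planes carries an invariant volume if and only if there is a positive definite quartic Killing spinor for that family. The corresponding half of the Weyl tensor is then a multiple of it at each point.
\item[(ii)] If $g$ is Einstein, then $M$ is locally development complete if and only if, for each of the two local orientations, $g$ is locally conformal to a K\"ahler metric inducing that orientation.
\end{enumerate}
\end{Th}

\begin{proof}
By \eqref{eq:brackets}, the field $[B_1,B_2]$ moves the line $\R\psi$ exactly where $\Psi(\psi)\neq0$. There the projections of $[B_i,[B_1,B_2]]$, which are $\pm R(v_1,v_2)v_i$, span $TM/N$. So $\mathcal D$ is bracket generating at those points, as observed in \cite{AN}. An orbit which is not open must therefore lie in $\{\Psi(\psi)=0\}$. The distribution is involutive on it, so it is a surface and projects to a totally null surface.

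Conversely, a totally null surface is totally geodesic, by the Koszul formula and the equality $N^\perp=N$. It lifts to an integral surface of $\mathcal D$, and this prevents controllability over a small open set. This proves the first assertion. In the absence of such surfaces, it also shows that $\Psi\neq0$ on a dense subset of $M$.

(i) The bivector $v_1\wedge v_2$ is quadratic in $\psi$. So an invariant volume $F$ gives a smooth positive even function $\kappa=F^2$ on $\mathbb S\setminus0$, homogeneous of degree four. It is annihilated by $B_1$ and $B_2$, and hence by $X_\Psi$. Since $\Psi$ and $\kappa$ have the same degree, $X_\Psi\kappa=0$ says that $\Psi/\kappa$ is constant on each fiber. Thus $\kappa$ is a polynomial on a dense set of fibers, and by continuity on all of them. Its invariance is the Killing spinor equation. Conversely, a positive definite quartic Killing spinor gives the invariant volume $\sqrt\kappa$.

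(ii) Suppose that $M$ is locally development complete. We first exclude weighted flags. Write $L=\psi\otimes L'_\psi$. The submanifold $\{\chi_1\in L'_\psi\}$ is tangent to $B_1$ and $B_2$, hence to their bracket. For an Einstein metric the bracket fixes $\chi_1$, while it moves $\R\psi$ on a dense set. So $L'$ is independent of $\psi$. It is then parallel in all null directions, and thus parallel. The leaves of $\mathbb S\otimes L'$ would be totally null surfaces, a contradiction.

By Theorem \ref{th:two} and (i), there is locally a positive definite quartic Killing spinor $\kappa$. Suppose it has a simple complex root at some point. This root extends to a smooth local field $o$. Differentiating $\kappa(o)=0$ and using the Killing equation, we find $\nabla_{o\otimes\chi}o\in\mathbb Co$. So $o\otimes\mathbb S'_{\mathbb C}$ is involutive. But $o$ is a simple root of $\Psi$ wherever $\Psi\neq0$, contrary to the Goldberg--Sachs theorem. Hence $\kappa$ has no simple roots, and $q=\sqrt\kappa$ is a positive definite quadratic Killing spinor.

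We finish with a standard argument, compare \cite{Po}. Under a conformal change the invariant volume is multiplied by $e^{3f}$, and the norm of $q$ by $e^f$. So we can make this norm constant. The Killing equation reads $\nabla_{AA'}q_{BC}=\epsilon_{A(B}\xi_{C)A'}$, and contracting with the nondegenerate $q^{BC}$ gives $\xi=0$. Thus $q$ is parallel and defines a parallel orthogonal complex structure. The other family gives the opposite orientation.

Conversely, a K\"ahler structure gives a parallel definite $q$, and so an invariant volume on its family. The existence of such a volume is conformally invariant. If both families have one, Proposition \ref{pro:volume} applies.
\end{proof}

\section{Examples}\label{sec:ex}

For $\nu=1$ the admissible curves run along null geodesics. If $K_1,\dots,K_r$ are conformal Killing fields and no null direction is orthogonal to all of them, then $F(v)=(\sum_ig(v,K_i)^2)^{1/2}$ is an invariant volume. These are the conserved quantities with which Marsden \cite{Ma} and Romero and S\'anchez \cite{RS} obtained geodesic completeness. For a product $g_1\oplus(-g_2)$ of Riemannian metrics of dimensions $n\geq\nu$, the volume density of $g_2$ is an invariant volume. Proposition \ref{pro:volume} and \eqref{eq:conf} give the following.

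\begin{Cor}
A closed manifold is development complete if it is conformal to a homogeneous Lorentzian manifold, to a Lorentzian manifold with a timelike conformal Killing field, or to a product $g_1\oplus(-g_2)$ of Riemannian manifolds. Every conformally flat metric is locally development complete.
\end{Cor}

Weighted flags occur on the warped products $-dt^2+f(t)^2g_0$, with $g_0$ Lorentzian of dimension at least three. The field $V=f\partial_t$ satisfies $\nabla V=f'\id$. Hence $L=N\cap V^\perp$ and $\sigma=|g(w_2,V)|$ define a weighted flag with $s=0$. If $f=1$ and $g_0$ has dimension three, then $\Psi$ is proportional to the Ricci form of $g_0$ on null vectors. Where this form takes both signs, the proof of Theorem \ref{th:four}(i) excludes an invariant volume. So weighted flags give examples which invariant volumes do not.

The local obstruction can also be read from the curvature at a single point.

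\begin{Pro}
The metric
\[
g=dx^2+e^{2(\sin x+\cos x)}dy_1^2-e^{2(\sin x+3\cos x)}dy_2^2-e^{-2\cos x}dy_3^2
\]
on $(\R/2\pi\mathbb Z)^4$ is geodesically complete, but no neighborhood of a point with $x=0$ is tame.
\end{Pro}

\begin{proof}
The three conserved momenta bound the $\dot y_i$ along a geodesic, and the conservation of $g(\dot\gamma,\dot\gamma)$ then bounds $\dot x$. This gives geodesic completeness.

Write the coefficients as $\pm e^{2f_i}$ and let $e_0,\dots,e_3$ be the normalized coordinate fields. The curvature operator is diagonal in the basis $e_i\wedge e_j$, with sectional curvatures $K_{0i}=-f_i''-(f_i')^2$ and $K_{ij}=-f_i'f_j'$. At $x=0$ the only nonzero ones are $K_{02}=2$ and $K_{03}=K_{12}=-1$. The vectors
\[
v_1=e_0+\frac{e_2+e_3}{\sqrt2},\qquad v_2=e_1+\frac{e_3-e_2}{\sqrt2}
\]
span a totally null plane $N$, and $A=R(v_1,v_2)$ satisfies
\[
Av_1=\tfrac12(3v_1-v_2),\qquad Av_2=\tfrac12(v_2-v_1).
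\]
Thus $A$ preserves $N$, with positive eigenvalues $1\pm1/\sqrt2$. Along the curve $t\mapsto(e^{tA}v_1,e^{tA}v_2)$ in $P$, the field $[B_1,B_2]$ is a nonzero multiple of the velocity. Brackets are tangent to orbits, so over any neighborhood of the point this curve lies in one orbit. Hence some admissible loop there has the expanding transport $e^A|_N$, and Lemma \ref{lem:expand} applies.
\end{proof}

Products with flat tori give closed, geodesically complete manifolds which are not locally development complete in every signature with $2\leq\nu\leq n$.

\end{document}
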